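\documentclass[3p,sort&compress]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newdefinition{remark}{Remark}
\newdefinition{problem}{Problem}

\begin{document}

\begin{frontmatter}

\title{A short Lyapunov analysis of decentralised adaptive-gain control\\ for the SIS network model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper revisits the Susceptible--Infected--Susceptible (SIS) network model under the decentralised adaptive gains of Walsh, Ye, Anderson and Sun. In their scheme, a node scales its infection rate by a gain whose relative rate of decay is proportional to the $p$th power of the local infection level, with $p$ common to all nodes. Their main theorem states that if every node does so, then the disease dies out and no gain tends to zero. We give a short direct proof using elementary calculus and one Lyapunov function, formed from the largest infection level and a weighted sum of the gains. The proof holds for every real $p\geq 1$, needs positive recovery rates but no connectivity, and gives an explicit lower bound on the limiting gains. Changing the gain term proves the corresponding theorem for recovery rate control. Weighting the maximum proves both conclusions when only some nodes are controlled, provided the linearisation of the uncontrolled subnetwork is Hurwitz. For strongly connected networks with reproduction number above one, a scalar estimate shows that this condition is also necessary.
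\end{abstract}

\end{frontmatter}

\section{Introduction}

The deterministic Susceptible--Infected--Susceptible (SIS) network model describes a disease that confers no immunity and spreads among $n$ interacting populations~\cite{LY}. On a strongly connected network with reproduction number above one, any outbreak becomes endemic, and a large class of static decentralised feedback laws cannot prevent this~\cite{YLAC}.

Walsh, Ye, Anderson and Sun~\cite{WYAS,WYASconf} showed that dynamic feedback succeeds. Node $i$ multiplies its infection rate by a gain $g_i$ obeying $\dot g_i=-\alpha_i x_i^p g_i$, where $x_i$ is its infected fraction, $\alpha_i>0$, and the positive integer $p$ is common to all nodes. Their main result~\cite[Theorem~2]{WYAS} is that, on such a network, every $x_i$ tends to zero while every $g_i$ has a strictly positive limit. They also treat control of the recovery rates, and control of a subset of the nodes~\cite[Theorems~3--5]{WYAS}. Our references to their statements and proofs are to the arXiv version.

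Their proof of the main result is by contradiction. The nodes are divided according to whether the gain tends to zero, and Barbalat's lemma is applied to those whose gain does not. Once the other gains are small enough, the remaining subsystem is bounded by a forced linear system, by means of a comparison theorem for vector differential inequalities. Gershgorin's theorem and $\mathcal L^p$ input--output stability then yield the contradiction. For partial control, a block stability test and invariant manifold theory are used as well.

In this paper, we replace that argument by one inequality. With recovery rates $d_i>0$ and infection rates $b_{ij}\geq0$, put
\begin{equation}\label{eq:V}
V=\frac1p\max_i x_i^p+\sum_{i}\frac{\beta_i}{\alpha_i}\,g_i,\qquad \beta_i=\sum_j b_{ij}.
\end{equation}
At a most infected node $i$, new infections raise the first term at a rate of at most $\beta_ig_ix_i^p$. This is exactly the rate at which the gain of that node lowers the second term. Only recovery is left, so $V$ decreases at a rate of at least $(\min_i d_i)\max_i x_i^p$, and both conclusions follow on integrating. None of the tools listed in the previous paragraph is needed. The proof allows any real $p\geq1$ and any nonnegative infection rates, and it bounds the limiting gains explicitly from below (Theorem~\ref{thm:inf}).

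The same calculation handles recovery rate control at all nodes (Theorem~\ref{thm:rec}). It also handles partial control under the condition of~\cite{WYAS}, namely that the linearisation of the uncontrolled subnetwork is Hurwitz. A separate short estimate proves that condition necessary when the network is strongly connected with reproduction number above one (Theorem~\ref{thm:partial}).

The ingredients of $V$ are known. Adding a function of the gains to a Lyapunov function is classical in adaptive control~\cite{Parks}. Weighted maxima are standard Lyapunov functions for positive and monotone systems~\cite{RRD,FBJ}. Sun et al.~\cite{SRLR} use a weighted maximum norm for linear systems with diagonal adaptive gains, from the time at which all gains have passed a threshold. The closest Lyapunov argument we know is that of Xu et al.~\cite[Theorem~3 and Proposition~1]{XLXZ}. For a related SIS model, they treat recovery rate control with $p=1$ using the sum of the infection levels plus a quadratic gain error, and our gain term in Theorem~\ref{thm:rec} is a one-sided version of theirs. The contribution here is to pair the \emph{maximum} of the states with a \emph{sum} over the gains. This covers infection rate control, for all $p\geq1$ at once and from time zero.

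Section~\ref{sec:model} sets out the model and the problem. Section~\ref{sec:full} contains the proof of the main theorem and of its recovery rate counterpart. Section~\ref{sec:partial} treats partial control, and Section~\ref{sec:con} concludes.

\subsection{Notation}

We write $\mathcal V=\{1,\dots,n\}$, $\Xi_n=[0,1]^n$ and $\Vert x\Vert_\infty=\max_i|x_i|$. The vectors of zeros and ones are $\mathbf 0_n$ and $\mathbf 1_n$. Inequalities between vectors or matrices, strict or not, hold in every entry. The spectral radius of a square matrix $A$ is $\rho(A)$, and the largest real part of its eigenvalues is $s(A)$. The matrix is \emph{Hurwitz} if $s(A)<0$, and \emph{Metzler} if its off-diagonal entries are nonnegative.

\subsection{Metzler Matrices}

Two textbook consequences of the Perron--Frobenius theorem~\cite[Chapters~2 and~6]{BP} are used, only for the necessity part of Section~\ref{sec:partial}.
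\begin{enumerate}
\item[(P1)] If $Q$ is irreducible and Metzler, then $w^\top Q=s(Q)w^\top$ for some $w>\mathbf 0_n$, and $s(A)<s(Q)$ for every proper principal submatrix $A$ of $Q$.
\item[(P2)] If $B$ is irreducible and nonnegative, $D$ is positive diagonal and $\rho(D^{-1}B)>1$, then $s(-D+B)>0$.
\end{enumerate}

\section{SIS Network Model and Problem Formulation}\label{sec:model}

\subsection{The Controlled SIS Network Model}

Let $x_i(t)$ be the infected fraction of population $i\in\mathcal V$. Let $d_i$ be its recovery rate, and $b_{ij}$ the rate at which it is infected by population $j$. Put $D=\operatorname{diag}(d_1,\dots,d_n)$ and $B=(b_{ij})$. The two closed loops of~\cite{WYAS} are \emph{infection rate control},
\begin{equation}\label{eq:inf}
\dot x_i=-d_ix_i+(1-x_i)\,g_i\sum_{j=1}^n b_{ij}x_j,\qquad \dot g_i=-\alpha_ix_i^pg_i,\qquad g_i(0)=1,
\end{equation}
and \emph{recovery rate control},
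\begin{equation}\label{eq:rec}
\dot x_i=-g_id_ix_i+(1-x_i)\sum_{j=1}^n b_{ij}x_j,\qquad \dot g_i=\alpha_ix_i^p,\qquad g_i(0)=1.
\end{equation}
A node with $\alpha_i=0$ has $g_i\equiv1$ and is called uncontrolled. The following assumption is in force throughout.

\begin{assumption}\label{ass:basic}
The exponent $p\geq1$ is real, and $d_i>0$, $b_{ij}\geq0$ and $\alpha_i\geq0$ for all $i,j\in\mathcal V$.
\end{assumption}

We first check that the solutions are well defined.

\begin{lemma}\label{lem:wp}
Under Assumption~\ref{ass:basic}, for every $x(0)\in\Xi_n$, each of \eqref{eq:inf} and \eqref{eq:rec} has a unique solution on $[0,\infty)$, and $x(t)\in\Xi_n$ for all $t\geq0$. The gains are, respectively,
\begin{equation}\label{eq:gains}
g_i(t)=\exp\Big(-\alpha_i\int_0^t x_i^p\,ds\Big)\qquad\text{and}\qquad g_i(t)=1+\alpha_i\int_0^t x_i^p\,ds .
\end{equation}
\end{lemma}

\begin{proof}
With $x_i^p$ read as $|x_i|^p$, both vector fields are locally Lipschitz on $\mathbb R^{2n}$. By Nagumo's theorem~\cite{Bla}, a product of closed intervals is forward invariant for such a field if the field nowhere points outward across a face. This holds for $\Xi_n\times[0,1]^n$ in \eqref{eq:inf} and for $\Xi_n\times[1,\infty)^n$ in \eqref{eq:rec}. Indeed, $\dot x_i\geq0$ where $x_i=0$, $\dot x_i\leq0$ where $x_i=1$, and $\dot g_i$ vanishes or points inward at the endpoints of its interval. Integration gives \eqref{eq:gains}, which excludes escape in finite time.
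\end{proof}

\subsection{Problem Formulation}

\begin{problem}\label{prob}
For the system in \eqref{eq:inf} or \eqref{eq:rec}, determine when every $x(0)\in\Xi_n$ gives $x(t)\to\mathbf 0_n$ and $g(t)\to\bar g$ for some $\bar g\in(0,\infty)^n$.
\end{problem}

By \eqref{eq:gains}, the requirement on the gains says exactly that $\int_0^\infty x_i^p\,dt<\infty$ at each controlled node.

\section{Full Network Control}\label{sec:full}

In this section every node is controlled, and we write
\[
\delta=\min_i d_i,\qquad \beta_i=\sum_{j=1}^n b_{ij}.
\]
Given a vector function $y(t)$, call $i$ a \emph{leader} of $y$ at time $t$ if $y_i(t)=\max_j y_j(t)$. The next lemma is the usual Lyapunov argument, written for a maximum.

\begin{lemma}\label{lem:max}
Let $p\geq1$ and $\delta>0$. Let $y_1,\dots,y_n$ and $W$ be nonnegative, continuously differentiable functions on $[0,\infty)$, with $\dot W\leq0$. Suppose that at every time, every leader $i$ of $y$ satisfies
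\begin{equation}\label{eq:leader}
y_i^{p-1}\dot y_i\leq-\delta y_i^p-\dot W .
\end{equation}
Then $m=\max_i y_i$ tends to zero, and $\delta\int_0^\infty m^p\,dt\leq m(0)^p/p+W(0)$.
\end{lemma}

\begin{proof}
For small $h>0$, the maximum $m(t+h)$ is attained at an index that is a leader at time $t$. Hence $m$ has a right derivative at $t$, equal to the largest $\dot y_i(t)$ among those leaders. By \eqref{eq:leader}, the right derivative of the continuous function $V=m^p/p+W$ is everywhere at most $-\delta m^p$. So $V(t)+\delta\int_0^t m^p\,ds$ is nonincreasing, and $V\geq0$ gives the integral bound. Both $V$ and $W$ are nonincreasing and nonnegative, so $m^p=p(V-W)$ has a limit. Since $m^p$ is integrable, that limit is zero.
\end{proof}

\subsection{Infection Rate Control}

We can now prove the main theorem of~\cite{WYAS}, without its hypotheses of strong connectivity, reproduction number above one and integer $p$.

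\begin{theorem}\label{thm:inf}
Let Assumption~\ref{ass:basic} hold, with $\alpha_i>0$ for all $i$. For every $x(0)\in\Xi_n$, the solution of \eqref{eq:inf} satisfies $x(t)\to\mathbf 0_n$ and $g(t)\to\bar g$, where
\[
\bar g_i\geq\exp\bigg[-\frac{\alpha_i}{\delta}\bigg(\frac{\Vert x(0)\Vert_\infty^p}{p}+\sum_{j=1}^n\frac{\beta_j}{\alpha_j}\bigg)\bigg]>0,\qquad i\in\mathcal V.
\]
\end{theorem}

\begin{proof}
Let $W=\sum_j\beta_jg_j/\alpha_j\geq0$, so that $\dot W=-\sum_j\beta_jg_jx_j^p\leq0$. If $i$ is a leader of $x$, then $\sum_jb_{ij}x_j\leq\beta_ix_i$, and therefore
\begin{equation}\label{eq:keyinf}
x_i^{p-1}\dot x_i\leq-d_ix_i^p+\beta_ig_ix_i^p\leq-\delta x_i^p-\dot W .
\end{equation}
Lemma~\ref{lem:max} with $y=x$ gives $x(t)\to\mathbf 0_n$ and $\delta\int_0^\infty x_i^p\,dt\leq\Vert x(0)\Vert_\infty^p/p+W(0)$ for every $i$. Substituting this into \eqref{eq:gains} completes the proof.
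\end{proof}

\begin{remark}[The role of the maximum]
Take $n=p=1$ and omit the factor $1-x_1$. Then \eqref{eq:inf} is the Kermack--McKendrick SIR model~\cite{KM} with $S=\beta_1g_1/\alpha_1$ and $I=x_1$. The function in \eqref{eq:V} is $S+I$, and $\bar g_1>0$ is the familiar fact that some susceptibles escape infection. On a network, differentiating $\sum_ix_i$ produces the products $g_ix_j$, whereas the gain law supplies only $g_ix_i$. At a leader $x_j\leq x_i$, so the mismatch disappears. \hfill$\triangle$
\end{remark}

\subsection{Recovery Rate Control}

For the second closed loop, only the choice of $W$ changes.

\begin{theorem}\label{thm:rec}
Let Assumption~\ref{ass:basic} hold, with $\alpha_i>0$ for all $i$. For every $x(0)\in\Xi_n$, the solution of \eqref{eq:rec} satisfies $x(t)\to\mathbf 0_n$ and $g(t)\to\bar g$, where
\[
1\leq\bar g_i\leq1+\frac{\alpha_i}{\delta}\bigg(\frac{\Vert x(0)\Vert_\infty^p}{p}+\sum_{j=1}^n\frac{\beta_j^2}{2\alpha_jd_j}\bigg),\qquad i\in\mathcal V.
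\]
\end{theorem}

\begin{proof}
Let $r_j=\max\{0,\,\beta_j+d_j-d_jg_j\}$ and $W=\sum_jr_j^2/(2\alpha_jd_j)$. Then $W$ is continuously differentiable, and $\dot W=-\sum_jr_jx_j^p\leq0$. If $i$ is a leader of $x$, then $\sum_jb_{ij}x_j\leq\beta_ix_i$, and therefore
\begin{equation}\label{eq:keyrec}
x_i^{p-1}\dot x_i\leq(\beta_i-d_ig_i)x_i^p\leq-d_ix_i^p+r_ix_i^p\leq-\delta x_i^p-\dot W .
\end{equation}
Apply Lemma~\ref{lem:max} with $y=x$, note that $r_j(0)=\beta_j$, and substitute into \eqref{eq:gains}.
\end{proof}

\section{Partial Network Control}\label{sec:partial}

We now suppose that some nodes are uncontrolled. Number the nodes so that $\alpha_i=0$ on $\mathcal U=\{1,\dots,k\}$, where $k\geq1$, and $\alpha_i>0$ on $\mathcal C=\mathcal V\setminus\mathcal U$. Partition the parameters accordingly:
\[
B=\begin{bmatrix}B_{11}&B_{12}\\B_{21}&B_{22}\end{bmatrix},\qquad
D=\begin{bmatrix}D_1&0\\0&D_2\end{bmatrix},\qquad A=-D_1+B_{11}.
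\]
Thus $A$ is the linearisation of the uncontrolled subnetwork at the healthy state. The standing hypotheses of~\cite{WYAS}, recalled next, are needed only to show that $A$ must be Hurwitz.

\begin{assumption}\label{ass:endemic}
The network is strongly connected, that is, $B$ is irreducible. Its reproduction number $\rho(D^{-1}B)$ exceeds one.
\end{assumption}

We begin with a supporting result on the limiting gains.

\begin{proposition}\label{prop:limit}
Let Assumption~\ref{ass:basic} hold and let $B$ be irreducible. Suppose that a solution of \eqref{eq:inf} or \eqref{eq:rec} with $x(0)\in\Xi_n\setminus\{\mathbf 0_n\}$ satisfies $x(t)\to\mathbf 0_n$ and $g(t)\to\bar g\in(0,\infty)^n$. With $\bar G=\operatorname{diag}(\bar g_1,\dots,\bar g_n)$, let $Q=-D+\bar GB$ in the first case and $Q=-D\bar G+B$ in the second. Then $s(Q)\leq0$.
\end{proposition}

\begin{proof}
We have $\bar g_i\leq g_i\leq1$ in \eqref{eq:inf} and $g_i\leq\bar g_i$ in \eqref{eq:rec}. In both cases, $\dot x\geq Qx-\Vert x\Vert_\infty Bx$. The matrix $Q$ is irreducible and Metzler. Take $w$ from (P1), and $c>0$ with $w^\top B\leq cw^\top$. Then $z=w^\top x$ satisfies
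\[
\dot z\geq\big(s(Q)-c\Vert x\Vert_\infty\big)z,\qquad z(0)>0 .
\]
As $\Vert x(t)\Vert_\infty\to0$, the inequality $s(Q)>0$ would force $z(t)\to\infty$, which is impossible.
\end{proof}

The following theorem contains Theorems~4 and~5 of~\cite{WYAS}.

\begin{theorem}\label{thm:partial}
Let Assumption~\ref{ass:basic} hold, with $\mathcal U$, $\mathcal C$ and $A$ as above. For either of the systems in \eqref{eq:inf} and \eqref{eq:rec}, consider the following statements.
\begin{enumerate}
\item For every $x(0)\in\Xi_n$, one has $x(t)\to\mathbf 0_n$ and $g(t)\to\bar g$ for some $\bar g\in(0,\infty)^n$.
\item The matrix $A$ is Hurwitz.
\end{enumerate}
Item~2 implies Item~1. If Assumption~\ref{ass:endemic} also holds, then the two are equivalent.
\end{theorem}

\begin{proof}
Suppose that Item~2 holds, and let
\[
u=\int_0^\infty e^{At}\big(\mathbf 1_k+B_{12}\mathbf 1_{n-k}\big)\,dt,\qquad v=\begin{bmatrix}u\\ \mathbf 1_{n-k}\end{bmatrix}.
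\]
For $a=\max_id_i$, the matrix $A+aI$ is nonnegative, so $e^{At}\geq e^{-at}I$ and $v>\mathbf 0_n$. Moreover $Au+B_{12}\mathbf 1_{n-k}=-\mathbf 1_k$. We now redefine
\[
\beta_i=(Bv)_i/v_i,\qquad \delta=\min_{i\in\mathcal V}\min\{d_i,1/v_i\},
\]
so that $\beta_i-d_i=-1/v_i\leq-\delta$ for $i\in\mathcal U$. Put $y_i=x_i/v_i$. Take $W$ as in the proof of Theorem~\ref{thm:inf} or Theorem~\ref{thm:rec}, with the new $\beta_j$ and with the sum restricted to $j\in\mathcal C$.

If $i$ is a leader of $y$, then $x\leq y_iv$, so again $\sum_jb_{ij}x_j\leq\beta_ix_i$. If $i\in\mathcal C$, then $y_i=x_i$, and \eqref{eq:keyinf} or \eqref{eq:keyrec} holds as written. If $i\in\mathcal U$, then $g_i\equiv1$ and $\dot y_i\leq(\beta_i-d_i)y_i\leq-\delta y_i$, while $\dot W\leq0$. Hence \eqref{eq:leader} holds at every leader. Lemma~\ref{lem:max} and \eqref{eq:gains} give Item~1.

Conversely, suppose that Item~1 and Assumption~\ref{ass:endemic} hold. Proposition~\ref{prop:limit}, applied with $x(0)=\mathbf 1_n$, gives $s(Q)\leq0$. If $\mathcal C$ were empty, then $Q=-D+B$, contrary to (P2). Since $\bar g_i=1$ on $\mathcal U$, it follows that $A$ is a proper principal submatrix of $Q$. By (P1), $s(A)<s(Q)\leq0$.
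\end{proof}

\section{Conclusion}\label{sec:con}

The main theorem of~\cite{WYAS} follows from the single estimate in \eqref{eq:keyinf}: at a most infected node, the fall of the gain pays for the new infections. Changing the gain term covers recovery rate control, and weighting the maximum covers partial control when the uncontrolled subnetwork has a Hurwitz linearisation.

Our results assume a common exponent $p$ and continuously updated gains. Node-dependent exponents and piecewise constant updating, both raised in~\cite{WYAS}, are not addressed here. It would be of interest to know whether the function in \eqref{eq:V} can be adapted to the latter.

\end{document}
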